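\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathbf i}

\begin{document}
\begin{frontmatter}

\title{Poles, branch points and circulant preconditioners for functions of non-Hermitian Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study for which functions $g$ the circulant $g(c_n[f])$ approximates $g(A_n[f])$ up to bounded rank and small norm. Let $f$ be continuous, and let $g$ be holomorphic on a connected open set containing the curve of $f$ and the limit points of the eigenvalues of $A_n[f]$. We prove that the approximation holds if and only if $g$ continues meromorphically to all points around which the curve winds. When $f$ is analytic and traces a regular Jordan curve once, we determine, for large $n$, every singular value of every function of $A_n[f]$ up to a factor depending only on $f$. For these symbols a branch point inside the curve forces a positive proportion of exponentially large singular values. If moreover the matrices are real, the curve surrounds $0$ and the eigenvalues stay away from $(-\infty,0]$, then the logarithm and the non-integer powers $z^\alpha$, $\alpha>-1$, have $\kappa n+o(n)$ outliers. Here $2\kappa$ is the mean harmonic measure of the branch cut seen from the eigenvalues.
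\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Functions of matrices \sep Circulant preconditioners \sep Meromorphic continuation \sep Harmonic measure
\MSC 65F08 \sep 65F60 \sep 15B05 \sep 47B35 \sep 30E05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $A_n[f]$ be the Toeplitz matrix generated by a continuous complex-valued function $f$, and let $c_n[f]$ be T.~Chan's optimal circulant approximation to it \cite{TC}. Hon \cite{H1} proposed $g(c_n[f])$ as a preconditioner for $g(A_n[f])\mathbf x=\mathbf b$. For $g(z)=e^z$, $\sin z$ and $\cos z$ he proved that, for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{dec}
g(A_n[f])-g(c_n[f])=R_n+E_n,\qquad \operatorname{rank}R_n\le M(\epsilon),\quad \|E_n\|_2\le\epsilon .
\end{equation}
This decomposition is what clusters the spectrum of the preconditioned matrix. We ask for which $g$ it holds, and what replaces it when it fails.

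An extension to other analytic functions was outlined in \cite{H1} and developed in \cite{HW,H2}. The singular value distribution of $g(A_n[f])$ was obtained in \cite{FBS}, and semi-infinite matrices were treated in \cite{BMM}. The results for finite matrices rest on a power series for $g$ that converges on a disc containing the range of $f$. However, $g(A_n[f])$ is defined as soon as $g$ is holomorphic near the eigenvalues, and in the non-Hermitian case these often lie well inside the curve of $f$ \cite{SS}. A tridiagonal Toeplitz matrix can have positive eigenvalues, and hence a principal logarithm and square root, although its curve surrounds the origin. Such functions of symmetric Toeplitz matrices are studied in \cite{BBL}, where the nonsymmetric case is left for future work.

Our first result, Theorem \ref{criterion}, covers every continuous $f$. Suppose that $g$ is holomorphic on a connected open set containing the curve and the limit points of the eigenvalues. Then \eqref{dec} holds if and only if $g$ continues meromorphically to the region of non-zero winding number.

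The other results concern symbols that are analytic and trace a regular Jordan curve once. Theorem \ref{model} shows that for large $n$ the singular values of $g(A_n[f])$ agree with the optimal values of a scalar interpolation problem at the eigenvalues. The agreement is up to a factor independent of $g$, of $n$ and of the index of the singular value. The type of the singularities of $g$ inside the curve then governs the number of outliers. It is bounded for finitely many poles, it is unbounded but $o(n)$ for finitely many isolated singularities including an essential one, and it is of order $n$ if there is a branch point.

Theorem \ref{law} finds the exact proportion of outliers for the logarithm and the non-integer powers $z^\alpha$, $\alpha>-1$, of real matrices in this class, when the curve surrounds $0$ and the eigenvalues stay away from the negative axis. It is half the probability that a Brownian motion started at a random eigenvalue meets the branch cut before the curve. For instance, the square root of the bidiagonal matrix with entries $1/3$ and $1$ has $n/6+o(n)$ outliers. No preconditioner of subexponential norm has asymptotically fewer.

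We build on several earlier ideas. It is known that the resolvent of a banded Toeplitz matrix grows exponentially in the region of non-zero winding \cite{RT}. Similarity models for semi-infinite Toeplitz operators are due to Clark and Morrel \cite{CM}, Yakubovich \cite{Y} and others, and Theorem \ref{model} is a counterpart for finite sections, uniform in $n$. For the shift matrix it reduces to classical interpolation theory \cite{S,AAK}. The bordering in Lemma \ref{res} is a standard device for non-zero winding numbers \cite{BW}. Our treatment of branch points adapts Gonchar's proof that fast rational approximation forces single-valuedness \cite{G1}. The factor $1/2$ in Theorem \ref{law} comes from positivity, as in his work on Markov functions \cite{G2}.

Section 2 collects facts on $A_n[f]$ and $c_n[f]$ and gives a formula for the resolvent. Section 3 contains lemmas on matrix functions. Section 4 proves the criterion and the singular value theorem. Section 5 treats essential singularities and branch points, and Section 6 gives examples.

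\section{Spectra of $c_n[f]$ and $A_n[f]$}

Let $\D$ be the unit disc and $\T$ its boundary. For $f\in L^\infty(\T)$ with Fourier coefficients $a_k$, put $A_n[f]=(a_{j-k})_{j,k=0}^{n-1}$, and let $T(f)$ be the corresponding operator on $\ell^2$. The matrix $c_n[f]$ is the circulant nearest to $A_n[f]$ in the Frobenius norm. Its eigenvalues are the values of the $n$-th Fej\'er mean of $f$ at the $n$-th roots of unity. Both matrices have norm at most $\|f\|_\infty$. When $f$ is fixed we write $A_n$, $c_n$ and $T$.

For continuous $f$ let
\[
\Gamma=f(\T),\qquad \Sigma=\Gamma\cup\{z\notin\Gamma:\operatorname{wind}(f-z)\ne0\},
\]
and let $\Lambda$ be the set of all limit points, as $n\to\infty$, of eigenvalues of $A_n$.

Singular values are ordered as $s_1\ge s_2\ge\cdots$, and $N(X,\epsilon)$ is the number of singular values of $X$ larger than $\epsilon$. We call $N(g(A_n)-g(c_n),\epsilon)$ the number of \emph{outliers}. We write $X_n\equiv Y_n$ if, for every $\epsilon>0$, $N(X_n-Y_n,\epsilon)$ stays bounded as $n\to\infty$. Thus \eqref{dec} says that $g(A_n)\equiv g(c_n)$. Positive constants $C$ and $\gamma$ are independent of $n$ and may change from line to line.

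\begin{lemma}[\cite{CY}]\label{cy}
If $f\in C(\T)$, then $A_n[f]\equiv c_n[f]$.
\end{lemma}

\begin{lemma}[{\cite[Chapters 1 and 2]{BS}}]\label{gf}
Let $f,h\in C(\T)$.

(a) The spectrum of $T(f)$ is $\Sigma$, and $T(h)T(f)-T(hf)$ is compact. If $\operatorname{wind}(f-z)=-m<0$, then $T(f)-z$ is onto and its kernel has dimension $m$.

(b) If $h$ has no zeros and $\operatorname{wind}h=0$, then $A_n[h]$ is invertible with uniformly bounded inverse for large $n$. By perturbation, this is uniform over compact sets of such $h$. In particular $\Lambda\subset\Sigma$.
\end{lemma}

The next lemma is the strong Szeg\H{o} theorem. Its uniformity follows from the formula in \cite{BO}.

\begin{lemma}\label{sz}
Let $\log h=\sum_k l_k\zeta^k$ range over a bounded set of holomorphic functions on a fixed annulus around $\T$. Then, uniformly in $h$,
\[
\det A_n[h]=\exp\Big(nl_0+\sum_{k\ge1}kl_kl_{-k}\Big)(1+o(1)).
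\]
\end{lemma}

\begin{definition}
We call $f$ an \emph{analytic Jordan symbol} if it is holomorphic near $\T$, one-to-one on $\T$, and $f'\ne0$ on $\T$. The interior of $\Gamma$ is then denoted by $\Omega$.
\end{definition}

Let $J$ be the exchange matrix, which reverses the order of the coordinates. Replacing $f(\zeta)$ by $f(1/\zeta)$ turns $A_n$ and $c_n$ into $JA_nJ$ and $Jc_nJ$. We may therefore assume that an analytic Jordan symbol traces $\Gamma$ counterclockwise.

\begin{lemma}\label{res}
Let $f$ be an analytic Jordan symbol. Then $\Lambda$ is a compact subset of $\Omega$. For large $n$ there are a vector $v=(v_0,\dots,v_{n-1})^T$, a scalar $d$ and a matrix $E$, all holomorphic near $\overline\Omega$, such that
\begin{equation}\label{resolvent}
(z-A_n)^{-1}=E(z)-\frac{Jv(z)v(z)^T}{d(z)} .
\end{equation}
The zeros of $d$ in $\overline\Omega$ are the eigenvalues of $A_n$, with their algebraic multiplicities. There are $r>1$ and $\beta_1,\beta_2\in C(\T)$, with $\beta_2$ zero-free, such that uniformly for $w\in\T$ and $0\le k<n$,
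\begin{equation}\label{bdry}
v_k(f(w))=\beta_1(w)w^k+O(r^{-k}+r^{k-n}),\qquad d(f(w))=w^n(\beta_2(w)+o(1)).
\end{equation}
If $A_n$ is real, then $v$ and $d$ are real on the real axis.
\end{lemma}

\begin{proof}
Choose $1<r<\rho$ so that $f$ is holomorphic and one-to-one near the annulus $\rho^{-1}\le|\zeta|\le\rho$. The curve $f(r^{-1}\T)$ lies in $\Omega$, and $f(r\T)$ winds once around every point of $\overline\Omega$. We use the similarity
\begin{equation}\label{dil}
\operatorname{diag}(t^j)\,A_n[h]\,\operatorname{diag}(t^{-j})=A_n[h(t\,\cdot)] .
\end{equation}
With $t=1/r$, it follows from Lemma \ref{gf}(b) that $\Lambda$ is a compact subset of $\Omega$.

Put $p_z(\zeta)=\zeta^{-1}(z-f(\zeta))=\sum_jp_j\zeta^j$ and $M(z)=A_{n+1}[p_z]$. For $z\in\overline\Omega$ the symbol $p_z(r\,\cdot)$ has no zeros and winding number $0$. Hence $A_{n+1}[p_z(r\,\cdot)]$ has a uniformly bounded inverse for large $n$, and $M(z)$ is invertible. Deleting the first column and the last row of $M(z)$ leaves $z-A_n$. The inverse of a Toeplitz matrix is symmetric about its antidiagonal, so we may write
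\[
M=\begin{bmatrix}\mathbf m&z-A_n\\ *&*\end{bmatrix},\qquad
M^{-1}=\begin{bmatrix}v^T&d\\ E&Jv\end{bmatrix}.
\]
Then $\mathbf mv^T+(z-A_n)E=I$ and $\mathbf md+(z-A_n)Jv=0$, which give \eqref{resolvent}. Cramer's rule gives
\begin{equation}\label{cramer}
d(z)=(-1)^n\det(z-A_n)/\det M(z).
\end{equation}
This identifies the zeros of $d$. The last assertion of the lemma is also clear.

Now let $z=f(w)$ with $w\in\T$. Then $p_z(\zeta)=(1-w/\zeta)u(\zeta)$, where $u(\zeta)=(f(w)-f(\zeta))/(\zeta-w)$ has no zeros on the annulus and has winding number $0$. Splitting the Laurent series of $\log u$ gives $u=u_0u_-u_+$. Here $u_0$ is a non-zero constant, $u_-$ is holomorphic and zero-free for $|\zeta|\ge1/\rho$ with $u_-(\infty)=1$, and $u_+$ is holomorphic and zero-free for $|\zeta|\le\rho$ with $u_+(0)=1$. All three depend continuously on $w$. Expand
\[
V(\zeta)=\frac1{u_0(1-w/\zeta)u_-(\zeta)}=\sum_{k\ge0}V_k\zeta^{-k},\qquad|\zeta|>1 .
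\]
Subtracting the pole at $w$ shows that $V_k=\beta_1(w)w^k+O(\rho^{-k})$, where $\beta_1(w)=1/(u_0u_-(w))$. Since $p_zV=u_+$, we have $\sum_{k\ge0}V_kp_{k-l}=\delta_{l0}$ for $l\ge0$.

Put $v_n=d$. The first row of $M^{-1}$ satisfies $\sum_{k=0}^nv_kp_{k-l}=\delta_{l0}$ for $0\le l\le n$. Therefore
\[
\sum_{k=0}^n(v_k-V_k)p_{k-l}=\sum_{k>n}V_kp_{k-l}=O(\rho^{l-n}),\qquad 0\le l\le n.
\]
After multiplication by $r^{-l}$ the right-hand sides form a vector of norm $O(r^{-n})$. By \eqref{dil} and the bound on $A_{n+1}[p_z(r\,\cdot)]^{-1}$, we get $|v_k-V_k|r^{-k}\le Cr^{-n}$. This is the first estimate in \eqref{bdry}.

For the second, apply Lemma \ref{sz} to both determinants in \eqref{cramer}. For the numerator use $z-f(\zeta)=-w(1-\zeta/w)u(\zeta)$ on the circle $|\zeta|=1/r$, where $e^{l_0}=-wu_0$. For the denominator use $p_z$ on $|\zeta|=r$, where $e^{l_0}=u_0$. The quotient has the stated form.
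\end{proof}

\section{Preliminaries on matrix functions}

If $g$ is holomorphic near the eigenvalues of $X$, then $g(X)=\frac1{2\pi\ii}\oint g(z)(z-X)^{-1}dz$, where the contour surrounds the eigenvalues. For a normal matrix such as $c_n$, only the values of $g$ at the eigenvalues are needed.

\begin{lemma}\label{calc}
Let $X_n\equiv Y_n$ and $X_n'\equiv Y_n'$, with $Y_n$ and $Y_n'$ uniformly bounded. Then $X_n+X_n'\equiv Y_n+Y_n'$ and $X_nX_n'\equiv Y_nY_n'$. If $X_n$ is invertible and $Y_n^{-1}$ is uniformly bounded, then $X_n^{-1}\equiv Y_n^{-1}$.
\end{lemma}

\begin{proof}
Write $X_n=Y_n+E_n+R_n$, with $E_n$ small and $R_n$ of bounded rank, and similarly for $X_n'$. The claims on sums and products follow by expanding. For the inverse, $(Y_n+E_n)^{-1}$ is close to $Y_n^{-1}$ and differs from $X_n^{-1}$ by a matrix of rank at most $\operatorname{rank}R_n$.
\end{proof}

Below, $H^2$ and $H^\infty$ are the Hardy spaces of $\D$. A Blaschke product of degree $0$ is a unimodular constant.

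\begin{lemma}[{\cite{AAK}, \cite[Chapter 4]{P}}]\label{aak}
Let $\chi\in L^\infty(\T)$. The $(k+1)$-st singular value of the bilinear form $\frac1{2\pi\ii}\oint_\T\chi XY\,d\xi$ on $H^2\times H^2$ equals
$\inf\|b\chi-h\|_\infty$, the infimum being over $h\in H^\infty$ and Blaschke products $b$ of degree at most $k$.
\end{lemma}

The next lemma says that an operator which behaves like a function of $T$ can exist only if the function has no singularities in $\Sigma$.

\begin{lemma}\label{comm}
Let $f\in C(\T)$, and let $G$ be holomorphic on a connected open set $U\supset\Gamma$. Suppose that a bounded operator $Y$ commutes with $T$ and that $Y-T(G\circ f)$ is compact. Then $G$ extends holomorphically to $U\cup\Sigma$.
\end{lemma}

\begin{proof}
Let $O$ be a component of $\C\setminus\Gamma$ with non-zero winding number. After transposing $T$ and $Y$ if necessary, $T-z$ is onto with a kernel of dimension $m\ge1$ for all $z\in O$. These kernels are invariant under $Y$ and have locally holomorphic bases. Hence
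\[
t(z)=\operatorname{tr}\big(Y|_{\ker(T-z)}\big)
\]
is holomorphic on $O$. It suffices to prove that $t=mG$ on $O\cap U$.

Let $\mathcal V$ be the set of $(z,\mu)\in U\times(\C\setminus\{0\})$ for which
\[
\mathcal C(z,\mu)=\begin{bmatrix}T-z\\ Y-G(z)-\mu\end{bmatrix}
\]
is not injective. The function $h_z=(G\circ f-G(z))/(f-z)$ is continuous on $\T$. By Lemma \ref{gf}(a), the operator $T(h_z)(T-z)-(Y-G(z)-\mu)$ equals $\mu I$ plus a compact operator. So $\mathcal C$ has closed range and finite-dimensional kernel. Near any point, a Schur complement reduces the injectivity of $\mathcal C$ to that of a holomorphic family of maps on a finite-dimensional space. Thus $\mathcal V$ is locally the common zero set of a family of minors, and is an analytic set.

There are no points of $\mathcal V$ over the non-empty open set $U\setminus\Sigma$. Hence $\mathcal V$ is the union of a curve $\mathcal V_1$, possibly empty, and isolated points. On $\mathcal V$ we have $|\mu|\le\|Y\|+|G(z)|$, so every fibre of $\mathcal V_1$ is bounded and therefore discrete in $\C\setminus\{0\}$. Let $s(z)$ be the largest value of $|\mu|$ on the fibre of $\mathcal V_1$ over $z$, with $s(z)=0$ if the fibre is empty.

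We claim that $\log s$ is subharmonic on $U$ or identically $-\infty$. Fix $z_0$, and take an arbitrarily small $\delta>0$ for which the fibre over $z_0$ misses the circle $|\mu|=\delta$. Over a small disc around $z_0$, the part of $\mathcal V_1$ with $|\mu|>\delta$ projects properly. It is therefore the zero set of a monic polynomial in $\mu$ with holomorphic coefficients \cite[Chapter 1]{Ch}. The logarithm of the largest modulus of its roots is subharmonic, being the logarithm of the spectral radius of the companion matrix \cite[Section 6.4]{R}. So $\max(\log s,\log\delta')$ is subharmonic near $z_0$ for all $\delta'\ge\delta$. It follows that this function is subharmonic on $U$ for every $\delta'>0$, and letting $\delta'\to0$ proves the claim.

Since $s=0$ on $U\setminus\Sigma$ and $U$ is connected, $s$ vanishes identically, and $\mathcal V$ is countable. For all but countably many $z\in O\cap U$, every eigenvalue of $Y$ on $\ker(T-z)$ therefore equals $G(z)$. By continuity $t=mG$ on $O\cap U$.
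\end{proof}

\section{Spectra of the preconditioned matrices}

\subsection{Spectra of $g(c_n)^{-1}g(A_n)$ for continuous $f$}

\begin{theorem}\label{criterion}
Let $f\in C(\T)$, and let $g$ be holomorphic on a connected open set $U\supset\Gamma\cup\Lambda$. Then $g(A_n)\equiv g(c_n)$ if and only if $g$ extends to a meromorphic function on $U\cup\Sigma$.
\end{theorem}

\begin{proof}
For large $n$ the eigenvalues of $A_n$ and of $c_n$ lie in $U$, so both matrix functions are defined.

Suppose that $g$ extends. Its poles lie in the compact set $\Sigma\setminus U$, so there are finitely many. Write $g=g_0+g_1$, where $g_0$ is holomorphic on $U\cup\Sigma$ and $g_1$ is rational with poles outside $U$. The eigenvalues of $c_n$ approach $\Gamma$. So Lemmas \ref{cy} and \ref{calc} give $(z-A_n)^{-1}\equiv(z-c_n)^{-1}$ for every $z\notin\Gamma\cup\Lambda$, and hence $g_1(A_n)\equiv g_1(c_n)$. Express $g_0(A_n)$ and $g_0(c_n)$ as integrals over a contour around $\Sigma$. On it both resolvents are uniformly bounded, by Lemma \ref{gf}(b), and hence uniformly Lipschitz. The Riemann sums converge uniformly in $n$, so $g_0(A_n)\equiv g_0(c_n)$.

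Conversely, suppose that $g(A_n)\equiv g(c_n)$. Then $g(A_n)=H_n+R_n$, with $H_n$ uniformly bounded and $\operatorname{rank}R_n\le k$ for a fixed $k$. The norm of $R_n$ may be very large, and we first remove it by a polynomial factor.

Choose an $n\times k$ matrix $Z_n$ with orthonormal columns such that $R_n=R_nZ_nZ_n^*$, and put $M_n=Z_n^*A_nZ_n$. As $A_n$ commutes with $g(A_n)$, the commutator of $A_n$ and $R_n$ is uniformly bounded. Hence $A_nR_nZ_n=R_nZ_nM_n+O(1)$, and by induction
\[
A_n^jR_nZ_n=R_nZ_nM_n^j+O(1),\qquad 0\le j\le k .
\]
Let $q_n$ be the characteristic polynomial of $M_n$. It is monic of degree $k$ and has bounded coefficients. By the Cayley--Hamilton theorem $q_n(A_n)R_n=O(1)$. So the matrices $Y_n=q_n(A_n)g(A_n)$ are uniformly bounded.

Extend $Y_n$ and $A_n$ by zero to $\ell^2$. Pass to a subsequence on which $q_n\to q$ and $Y_n\to Y$ in the weak operator topology, and put $G=qg$. Since $A_n\to T$ and $A_n^*\to T^*$ strongly, the identity $A_nY_n=Y_nA_n$ gives $TY=YT$. Fej\'er's theorem gives $\|q_n(c_n)g(c_n)-c_n[G\circ f]\|_2\to0$. Thus, by Lemmas \ref{calc} and \ref{cy},
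\[
Y_n\equiv q_n(c_n)g(c_n)\equiv c_n[G\circ f]\equiv A_n[G\circ f].
\]
Singular values are lower semicontinuous under weak limits, so $Y-T(G\circ f)$ is compact. By Lemma \ref{comm}, $G$ extends holomorphically to $U\cup\Sigma$. Since $q$ is monic, $g=G/q$ extends meromorphically.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{criterion}, suppose that $g$ has no zeros on $\Gamma$, and put $X_n=g(c_n)^{-1}g(A_n)$. Then $X_n\equiv I$ if and only if $g$ extends meromorphically to $U\cup\Sigma$. In that case $X_n^*X_n\equiv I$ as well.
\end{corollary}

\begin{proof}
Both $g(c_n)$ and its inverse are uniformly bounded for large $n$. Apply Theorem \ref{criterion} and Lemma \ref{calc}.
\end{proof}

\subsection{Singular values of $g(A_n)$ for analytic Jordan symbols}

Fix a conformal map $\varphi:\D\to\Omega$. As $\Gamma$ is a regular analytic curve, $\varphi$ extends conformally across $\T$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_n$, and for large $n$ put
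\[
\xi_j=\varphi^{-1}(\lambda_j),\qquad B(\xi)=\prod_{j=1}^n\frac{\xi-\xi_j}{1-\overline{\xi_j}\,\xi}.
\]

\begin{definition}
Let $g$ be holomorphic near the eigenvalues. A pair $(F,b)$ is \emph{$k$-admissible} if $F\in H^\infty$, $b$ is a Blaschke product of degree at most $k$, and $(F-b\,g\circ\varphi)/B$ has no pole at any $\xi_j$. Let $\tau_k(g)$ be the infimum of $\|F\|_\infty$ over such pairs.
\end{definition}

In other words, one interpolates $g$ at the eigenvalues by a function with at most $k$ poles in $\Omega$, and makes it as small as possible on $\Gamma$.

\begin{theorem}\label{model}
Let $f$ be an analytic Jordan symbol. There are $n_0$ and $C$, depending only on $f$, such that the following hold for $n\ge n_0$.

(a) The matrix $A_n$ is similar to multiplication by $\varphi$ on $H^2/BH^2$, through an isomorphism of condition number at most $C$.

(b) For every $g$ holomorphic near the eigenvalues of $A_n$ and every $0\le k<n$,
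\[
C^{-1}\tau_k(g)\le s_{k+1}(g(A_n))\le C\tau_k(g).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{res}, the function $-\varphi'B/(d\circ\varphi)$ is holomorphic and zero-free on $\overline\D$. Its modulus lies between $C^{-1}$ and $C$ on $\T$, and hence on $\overline\D$. Let $\vartheta$ be a holomorphic square root of it, and define
\[
L:\C^n\to H^2,\qquad (Ly)(\xi)=\vartheta(\xi)\,v(\varphi(\xi))^Ty .
\]
By \eqref{bdry},
\[
v(f(w))^Ty=\beta_1(w)\sum_ky_kw^k+O(\|y\|_2),\qquad w\in\T.
\]
Parseval's identity gives $\|L\|\le C$.

For $X,Y\in H^2$ put
\[
\langle X,Y\rangle_g=\frac1{2\pi\ii}\oint\frac{(g\circ\varphi)XY}{B}\,d\xi ,
\]
where the contour consists of small circles around the distinct points $\xi_j$. This form vanishes if $X$ or $Y$ lies in $BH^2$. It therefore descends to the $n$-dimensional Hilbert space $\mathcal Q=H^2/BH^2$. Since $E$ is holomorphic, \eqref{resolvent} gives
\begin{equation}\label{form}
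x^TJg(A_n)y=\langle Lx,Ly\rangle_g .
\end{equation}

Take $g=1$ and move the contour to $\T$, where $|B|=1$. We obtain
\[
|x^TJy|\le\|Lx\|_{\mathcal Q}\|Ly\|_{\mathcal Q}\le C\|x\|_2\|Ly\|_{\mathcal Q}.
\]
Hence $\|y\|_2\le C\|Ly\|_{\mathcal Q}$. By counting dimensions, $L:\C^n\to\mathcal Q$ is an isomorphism, and both $L$ and $L^{-1}$ are uniformly bounded. The form $\langle\cdot,\cdot\rangle_1$ is non-degenerate on $\mathcal Q$. Formula \eqref{form} with $g(z)=z$ gives $\langle Lx,LA_ny\rangle_1=\langle Lx,\varphi Ly\rangle_1$, so $LA_ny=\varphi Ly$ in $\mathcal Q$. This proves (a).

By \eqref{form}, the singular values of $g(A_n)$ agree with those of $\langle\cdot,\cdot\rangle_g$ up to a factor depending only on $f$. Let $p$ be a polynomial that interpolates $g\circ\varphi$ at the zeros of $B$, with multiplicities. Then $\langle\cdot,\cdot\rangle_g$ is the form of Lemma \ref{aak} with $\chi=p/B$. Its $(k+1)$-st singular value is $\inf\|bp-Bh\|_\infty$. The pairs $(bp-Bh,b)$ are exactly the $k$-admissible pairs, which proves (b).
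\end{proof}

We shall also need to recognise the circulant in \eqref{resolvent}. For a bounded measurable function $\chi$ on $\Gamma$, put
\[
K_n[\chi]=-\frac1{2\pi\ii}\oint_\Gamma\chi(z)\,\frac{Jv(z)v(z)^T}{d(z)}\,dz .
\]

\begin{lemma}\label{bulk}
Let $f$ be an analytic Jordan symbol. Then $\|K_n[\chi]\|_2\le C\|\chi\|_\infty$. If $g$ is bounded near $\Gamma$ and continuous at all but finitely many points of $\Gamma$, then $\|K_n[g]-g(c_n)\|_F=o(\sqrt n)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{bdry} and the Cauchy--Schwarz inequality, as in the bound for $L$.

Write $v(f(w))=\beta_1(w)(w^k)_{k<n}+e(w)$, where $\|e(w)\|_2\le C$. By Bessel's inequality, the terms of $K_n[\chi]$ that contain $e$ have Frobenius norm $O(1)$. The remaining term is $A_n[\psi_n\cdot\chi\circ f]$, where
\[
\psi_n(w)=-\beta_1(w)^2f'(w)w^n/d(f(w))
\]
converges uniformly to a function $\psi$. Recall that $n^{-1}\|A_n[h]\|_F^2$ is at most $\|h\|_{L^2}^2$ and converges to it. Since $K_n[1]=I$, we conclude that $\psi=1$. Hence $\|K_n[g]-A_n[g\circ f]\|_F=o(\sqrt n)$.

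Next, $\|A_n[h]-c_n[h]\|_F=o(\sqrt n)$ for all bounded $h$. This is immediate for trigonometric polynomials, and it extends by approximation in $L^2$ because $c_n[h]$ is an orthogonal projection of $A_n[h]$. Finally, the eigenvalues of the circulant $c_n[g\circ f]-g(c_n[f])$ are bounded. By Fej\'er's theorem they tend to $0$ uniformly outside any neighbourhood of the finitely many exceptional points of $\T$. So this matrix also has Frobenius norm $o(\sqrt n)$.
\end{proof}

\section{Extension to functions with other singularities}

\subsection{Essential singularities and branch points}

Here $g$ is only required to be holomorphic near the eigenvalues. Its branch cuts may cross $\Gamma$.

\begin{theorem}\label{types}
Let $f$ be an analytic Jordan symbol, and let $g$ be holomorphic on a connected open set $U$ with $\Lambda\subset U\subset\Omega$.

(a) Fix $k$. If $g\circ\varphi=F/b$ for some $F\in H^\infty$ and some Blaschke product $b$ of degree at most $k$, then $s_{k+1}(g(A_n))$ stays bounded. Otherwise it tends to infinity.

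(b) Suppose that $g$ has two different analytic continuations along paths in $\Omega$ with the same endpoint. Then there is $\gamma>0$ such that $N(g(A_n),e^{\gamma n})\ge\gamma n$ for all large $n$.

(c) Suppose that $g$ extends holomorphically to a neighbourhood of $\overline\Omega$ with finitely many points of $\Omega\setminus U$ removed. Then $N(g(A_n)-g(c_n),\epsilon)=o(n)$ for every $\epsilon>0$. If one of these points is an essential singularity, this number tends to infinity.
\end{theorem}

\begin{proof}
We identify $\Omega$ with $\D$ through $\varphi$. Let $\mathcal R$ be the Riemann surface of all continuations of $g$ along paths in $\Omega$. It contains a copy of $U$, and functions on $\Omega$ lift to it. Given a compact set $K\subset\mathcal R$, choose a relatively compact domain $\mathcal R_0\subset\mathcal R$ that contains $K$ and a compact neighbourhood $K'\subset U$ of $\Lambda$. The Green function of $\mathcal R_0$ is at least some $\gamma>0$ on $K\times K'$.

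If $(F,b)$ is $k$-admissible and $n$ is large, then $F-bg$ is bounded by $\|F\|_\infty+C$ on $\mathcal R_0$ and has $n$ zeros in $K'$. The maximum principle gives
\begin{equation}\label{small}
|F-bg|\le(\|F\|_\infty+C)e^{-\gamma n}\quad\text{on }K .
\end{equation}

(a) The first claim follows from Theorem \ref{model}. Suppose that $s_{k+1}(g(A_n))$ is bounded along a subsequence. Then there are $k$-admissible pairs $(F_n,b_n)$ with $\|F_n\|_\infty$ bounded. Along a further subsequence they converge locally uniformly to $(F,b)$, where $b$ is a Blaschke product of degree at most $k$. By \eqref{small}, $F=bg$.

(b) There is a closed disc $D\subset\Omega$ on which $g$ has two branches with $|g_1-g_2|\ge C^{-1}$. Let $K$ consist of the two corresponding discs in $\mathcal R$. Subtracting the two instances of \eqref{small} gives $|b|\le C(\|F\|_\infty+1)e^{-\gamma n}$ on $D$. On the other hand, the mean over $\partial D$ of the logarithm of the modulus of a Blaschke factor is at least $-C$, wherever its zero lies. So $\max_D|b|\ge e^{-Ck}$. Thus $\tau_k(g)+1\ge C^{-1}e^{\gamma n-Ck}$, and Theorem \ref{model} gives the claim.

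(c) Surround the singular points by small disjoint closed discs in $\Omega\setminus\Lambda$. Let $\mathcal C$ consist of $\Gamma$ and the boundaries of these discs. On $\mathcal C$ we have $\|v\|_2\le C\sqrt n$ and $|d|\ge C^{-1}|B|\ge e^{-Cn}$. So \eqref{resolvent} gives $\|h(A_n)\|_2\le e^{Cn}\max_{\mathcal C}|h|$ for every $h$ holomorphic on the closed region bounded by $\mathcal C$.

The coefficients of a principal part decay faster than any geometric sequence. Truncating the principal parts of $g$ therefore gives functions $g_n$ with $k_n=o(n)$ poles, counted with multiplicity, such that $\max_{\mathcal C}|g-g_n|\le e^{-2Cn}$. Hence $\|g(A_n)-g_n(A_n)\|_2\to0$ and $\|K_n[g]-K_n[g_n]\|_2\to0$. The difference $g_n(A_n)-K_n[g_n]$ is the sum of the residues of $g_nJvv^T/d$ at the poles of $g_n$. A pole of order $l$ contributes a matrix of rank at most $l$, so this difference has rank at most $k_n$. Lemma \ref{bulk} now gives the first claim. The second follows from (a), because $g(c_n)$ is uniformly bounded.
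\end{proof}

\subsection{Spectra of $\log A_n$ and $A_n^\alpha$}

Let $f$ be an analytic Jordan symbol with real Fourier coefficients, and suppose that $0\in\Omega$. Then $\Omega$ is symmetric about the real axis. Normalise $\varphi$ by $\varphi(0)=0$ and $\varphi'(0)>0$, so that it maps $(-1,0]$ onto the cut $\Delta=\Omega\cap(-\infty,0]$. The harmonic measure of the cut is the bounded harmonic function $\omega$ on $\Omega\setminus\Delta$ that equals $1$ on $\Delta$ and $0$ on $\Gamma$. Explicitly,
\begin{equation}\label{omega}
\omega(\varphi(\xi))=1-\frac4\pi\operatorname{Re}\arctan\sqrt\xi .
\end{equation}
We use principal branches. If an eigenvalue of $c_n$ lies on the negative axis, we take the value from above.

\begin{theorem}\label{law}
Let $f$ be an analytic Jordan symbol with real Fourier coefficients, with $0\in\Omega$ and $\Lambda\cap(-\infty,0]=\emptyset$. Let $g(z)=\log z$, or $g(z)=z^\alpha$ with $\alpha>-1$ not an integer. Then the limit
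\[
\kappa=\lim_{n\to\infty}\frac1{2n}\sum_{j=1}^n\omega(\lambda_j)
\]
exists, $0<\kappa<1/2$, and for every $\epsilon>0$
\begin{equation}\label{count}
N\big(g(A_n)-g(c_n),\epsilon\big)=\kappa n+o(n).
\end{equation}
Moreover, for every $\delta>0$ there is $\gamma>0$ such that $N(g(A_n),e^{\gamma n})\ge(\kappa-\delta)n$ for all large $n$.
\end{theorem}

\begin{proof}
For large $n$ the eigenvalues lie in a fixed compact subset of the simply connected domain $\Omega\setminus\Delta$. By Runge's theorem, $\omega$ is a uniform limit there of real parts of polynomials. For each $j$, $n^{-1}\operatorname{tr}A_n^j$ converges to the mean of $f^j$. So $\kappa$ exists. As $0<\omega<1$ on that compact set, $0<\kappa<1/2$.

Put $\D_0=\D\setminus(-1,0]$ and
\[
W(t)=\pi^{-1}|\operatorname{Im}g(\varphi(t)+\ii0)|,\qquad -1<t<0 .
\]
This weight is continuous, positive, integrable, and bounded near $-1$. The functions $\operatorname{Im}g(\varphi(t)+\ii0)$, $B(t)$ and $d(\varphi(t))$ are real and have constant signs on $(-1,0)$. We write $\mathcal G(s,t)=\log|(1-\bar st)/(s-t)|$ for the Green function of $\D$.

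\medskip\noindent\emph{Lower bound.}
Let $(F,b)$ be $k$-admissible, and put $b^\sharp(\xi)=\overline{b(\bar\xi)}$. The function $(F-b\,g\circ\varphi)b^\sharp/B$ is holomorphic in $\D_0$. Integrate it over the boundary of $\D_0\cap\{\varrho'<|\xi|<\varrho\}$, and let $\varrho'\to0$ and $\varrho\to1$. Only $g$ jumps across the slit, and $bb^\sharp=|b|^2$ there. We obtain
\begin{equation}\label{energy}
\int_{-1}^0\frac{|b(t)|^2}{|B(t)|}\,W(t)\,dt\le\|F\|_\infty+C .
\end{equation}

For small $\eta>0$, let $\omega_\eta$ be the harmonic measure of $I_\eta=[-1+\eta,-\eta]$ in $\D\setminus I_\eta$, extended by $1$ on $I_\eta$. It is the Green potential of a positive measure on $I_\eta$:
\[
\omega_\eta(\xi)=\int_{I_\eta}\mathcal G(t,\xi)\,e_\eta(t)\,dt .
\]
By the reflection principle the density $e_\eta$ is continuous inside $I_\eta$, with at most inverse square root singularities at the two ends. Let $m_\eta$ be its integral. Since $\omega_\eta\le1$ and $b$ has at most $k$ zeros,
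\[
\int_{I_\eta}\log\frac{|b|^2}{|B|}\;e_\eta\,dt\ge\sum_{j=1}^n\omega_\eta(\xi_j)-2k .
\]
Apply Jensen's inequality to $|b|^2W/(|B|e_\eta)$ and the probability measure $e_\eta\,dt/m_\eta$. The integral of $e_\eta\log(e_\eta/W)$ is finite, so \eqref{energy} yields
\[
\log(\|F\|_\infty+C)\ge\frac1{m_\eta}\Big(\sum_{j=1}^n\omega_\eta(\xi_j)-2k\Big)-C_\eta .
\]
As $\eta\to0$, $\omega_\eta$ increases to $\omega\circ\varphi$ locally uniformly on $\D_0$. Given $\delta$, fix $\eta$ so that $\sum_j\omega_\eta(\xi_j)\ge(2\kappa-\delta)n$ for large $n$. For $k\le(\kappa-\delta)n$ the right-hand side is then at least $\delta n/m_\eta-C_\eta$. Theorem \ref{model} gives the last assertion of the theorem. As $g(c_n)$ is uniformly bounded, the lower bound in \eqref{count} follows.

\medskip\noindent\emph{Upper bound.}
Insert \eqref{resolvent} in the Cauchy integral for $g(A_n)$, and move the contour to the boundary of $\Omega\setminus\Delta$. This gives
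\[
g(A_n)=K_n[g]\pm JQ_n,\qquad
Q_n=\frac1\pi\int_\Delta|\operatorname{Im}g(x+\ii0)|\,\frac{v(x)v(x)^T}{|d(x)|}\,dx .
\]
The matrix $Q_n$ is positive semidefinite. With $L$ as in the proof of Theorem \ref{model},
\begin{equation}\label{Q}
y^*Q_ny=\int_{-1}^0\frac{|Ly(t)|^2}{|B(t)|}\,W(t)\,dt .
\end{equation}
By Lemma \ref{bulk}, it suffices to show that $N(Q_n,\epsilon)\le\kappa n+o(n)$ for every $\epsilon>0$. We do this by constructing a Blaschke product $b$ of degree $\kappa n+o(n)$ such that
\begin{equation}\label{goal}
|b(t)|^2\le|B(t)|,\qquad -1+1/n\le t\le0 .
\end{equation}

Let $\nu$ be the sum over $j$ of the harmonic measures of $\D_0$ at $\xi_j$, restricted to the slit. Its mass is $\sum_j\omega(\lambda_j)=2\kappa n+o(n)$. The points $\xi_j$ stay away from $\partial\D_0$, so Beurling's estimate \cite[Section III.9]{GM} gives
\begin{equation}\label{beur}
\nu(\{s:|s-t|<\varrho\})\le Cn\varrho^{1/2}
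\end{equation}
for $t$ on the slit. For $t\in\D_0$, the difference $\sum_j\mathcal G(\xi_j,t)-\int\mathcal G(s,t)\,d\nu(s)$ is the sum of the Green functions of $\D_0$ with poles at the $\xi_j$. This sum tends to $0$ at the slit, and the integral is continuous in $t$ by \eqref{beur}. Hence
\[
-\log|B(t)|=\int\mathcal G(s,t)\,d\nu(s),\qquad -1<t\le0 .
\]

Cut the slit at points $t_1<\dots<t_k$ into intervals of $\nu$-mass at most $2$, with $k\le\frac12\sum_j\omega(\lambda_j)$. Let $b_1$ be the Blaschke product with these zeros, and let $t$ be any other point of the slit. The function $\mathcal G(s,t)$ decreases as $s$ moves away from $t$ along the real axis. So an interval not containing $t$ contributes at most $2\mathcal G(t_i,t)$ to the last integral, where $t_i$ is its endpoint nearest to $t$. Different intervals use different points $t_i$. The interval containing $t$ contributes $O(\log n)$. To see this, use $\mathcal G(s,t)\le\log(2/|s-t|)$, split at $|s-t|=n^{-2}$, and apply \eqref{beur}. Therefore $|b_1|^2\le n^C|B|$ on the slit.

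The Blaschke factor with zero $-1+2^{-l}$ has modulus at most $1/2$ on $[-1+2^{-l-1},-1+2^{-l}]$. Multiply $b_1$ by $O(\log n)$ copies of this factor for each $0\le l\le\log_2n$. The resulting product $b$ satisfies \eqref{goal} and has degree at most $k+O(\log^2n)$. Raising the degree further does no harm.

Let $\mathcal Y=\{y:Ly\in bH^2\}$, a subspace of codimension at most $\deg b$, and let $(y_i)$ be an orthonormal basis of it. The map $y\mapsto Ly/b$ from $\mathcal Y$ to $H^2$ has norm at most $C$, so
\[
\sum_i|Ly_i(t)/b(t)|^2\le\frac C{1-t^2}.
\]
By \eqref{goal}, the interval $[-1+1/n,0]$ in \eqref{Q} contributes $O(\log n)$ to $\sum_iy_i^*Q_ny_i$. On the remaining interval, of length $1/n$, we have $-\log|B(t)|\le Cn(1+t)\le C$ and $\sum_i|Ly_i(t)|^2\le C\|v(\varphi(t))\|_2^2\le Cn$. It contributes $O(1)$. The compression of $Q_n$ to $\mathcal Y$ thus has trace $O(\log n)$. By interlacing,
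\[
N(Q_n,\epsilon)\le\deg b+O(\epsilon^{-1}\log n)\le\kappa n+o(n).\qedhere
\]
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{law}, let $P_n$ be any invertible matrices with $\|P_n\|_2\le e^{o(n)}$. Then for every $\epsilon>0$
\[
N\big(P_n^{-1}g(A_n)-I,\epsilon\big)\ge\kappa n-o(n).
\]
If $g$ has no zeros on $\Gamma$, then $P_n=g(c_n)$ attains this bound. The singular values of $g(A_n)$ are not asymptotically distributed as $|g\circ f|$.
\end{corollary}

\begin{proof}
The first claim follows from $s_j(P_n^{-1}g(A_n))\ge s_j(g(A_n))/\|P_n\|_2$ and the last assertion of Theorem \ref{law}. The second follows from \eqref{count}, since $g(c_n)^{-1}$ is uniformly bounded. The third holds because $g\circ f$ is bounded, whereas a positive proportion of the singular values tends to infinity.
\end{proof}

\begin{remark}
The constant $\kappa$ is the same for the logarithm and for all the powers considered. Its identification uses the positivity of $Q_n$. For complex analytic Jordan symbols, or for other multivalued functions, we prove only the linear lower bound of Theorem \ref{types}(b). All our counts concern singular values, and we do not derive iteration counts from them.
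\end{remark}

\section{Examples}

The values below follow from the theorems. No floating-point experiments are reported.

\medskip\noindent Example 1: Let $f(\zeta)=2\zeta+\frac14\zeta^{-1}$. The curve is an ellipse with semi-axes $9/4$ and $7/4$, and $\Lambda=[-\sqrt2,\sqrt2]$. The three kinds of behaviour occur for this one tridiagonal matrix.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
$g(z)$&singularities in $\Omega$&number of outliers\\\hline
$\tan z$&poles at $\pm\pi/2$&bounded\\
$\exp(1/(z-\ii))$&essential singularity at $\ii$&unbounded, $o(n)$\\
$\arctan z$&branch points at $\pm\ii$&of order $n$\\\hline
\end{tabular}
\end{center}

\medskip\noindent Example 2: Let $f(\zeta)=a+\zeta$ with $0<a<1$. The only eigenvalue is $a$, and $\varphi^{-1}(z)=z/(1-a^2+az)$ fixes $a$. By \eqref{omega},
\[
\kappa=\frac12-\frac2\pi\arctan\sqrt a .
\]
For $a=1/3$ this equals $1/6$.

\medskip\noindent Example 3: Let $f(\zeta)=a+p\zeta+q\zeta^{-1}$ with $p>q>0$, the form that arises in convection--diffusion problems. The eigenvalues are $a+2\sqrt{pq}\cos(j\pi/(n+1))$. If $a>p+q$, then $\log A_n$ and $A_n^{1/2}$ have a bounded number of outliers, by Theorem \ref{criterion}. If $2\sqrt{pq}<a<p+q$, the eigenvalues are still positive and bounded away from $0$. Yet both functions now have $\kappa n+o(n)$ outliers, with
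\[
\kappa=\frac1{2\pi}\int_0^\pi\omega\big(a+2\sqrt{pq}\cos\theta\big)\,d\theta>0 .
\]

\medskip\noindent Example 4: The Jordan assumption cannot be dropped from Theorem \ref{types}(b). For $f(\zeta)=(\frac12+\zeta)^2$ the curve winds twice around the branch point $0$. Nevertheless the principal square root of $A_n[f]$ is $A_n[\frac12+\zeta]$, which is bounded. This is consistent with Theorem \ref{criterion}, since the square root has no holomorphic branch near this curve.

\end{document}
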